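# On the computational threshold of nonlinear system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a nonlinear output error model is a non-convex problem, believed to become hard when the model is not contractive. We show that contraction marks an exact computational threshold. Consider a linearly parametrized model with white measurement noise of variance $\sigma^2$, and let $L$ be the incremental gain of its recurrent part. The smallest asymptotic prediction error variance that an efficient method can guarantee is $\sigma^2\max\{1,L^2\}$. A recursive, penalized form of multiple shooting attains this value. Under regularity and excitation conditions, it also recovers the parameters when $L\le1$, and leads to the global minimum of the simulation error when $L<1$. For every $L>1$, we construct systems whose parameters no efficient method can estimate, although the global minimizer needs only a bounded number of samples. These systems have finite memory, a high signal-to-noise ratio and a uniformly smooth cost function. The lower bounds are unconditional and exponential for methods that access the model through evaluations. Under a standard lattice assumption, they hold for all polynomial-time methods.

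## 1 Introduction

A model that is linear in its parameters can be fitted by least squares when its regressors are measured exactly. When the noise acts on the measurements, the prediction error approach [1] calls for minimizing the free-run simulation error instead. Tobenkin et al. [2] describe the efficient global minimization of this error as an "ultimate (if perhaps unattainable) goal".

Ribeiro et al. [3] relate the difficulty to the Lipschitz constant $L_h$ of the state transition. For $N$ samples, they bound the Lipschitz constant of the cost by $\mathcal O(1)$, $\mathcal O(N)$ or $\mathcal O(L_h^{2N})$, according to whether $L_h$ is below, equal to or above one. They propose multiple shooting [4] to keep the cost smooth. Their analysis concerns particular objective functions. It leaves open whether contractive problems can be solved globally, and whether some reformulation makes the remaining ones tractable.

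Efficient methods are known for linear systems [5], and for nonlinear systems with process noise and exactly measured states [6–8]. With measurement noise, consistent estimates can be obtained from repeated experiments [9] or by bias correction for suitable regressors [10]. Dogariu et al. [11] predict nonexpansive systems with hidden states. Their guarantee depends on an observer complexity, which they show can be large, including by a cryptographic example. We know of no earlier result that locates a sharp boundary of tractability for nonlinear output error identification.

This paper locates that boundary and determines the price of crossing it. We give one method whose prediction error is bounded by the solution of a scalar Riccati equation. We then prove that no efficient method does better, up to a logarithmic factor for $L\le 1$ and with the exact constant for $L>1$.

Several tools are borrowed. The method descends from pseudo-linear regression [12,13] and uses the forecaster of Vovk, Azoury and Warmuth [14,15]. Its analysis for $L<1$ follows the classical pattern. The hard systems use coset coding [16], and codes with such secrecy were used for separations in learning theory in [17]. We also use the reduction of noisy observations to erasures [18] and a device for key-dependent messages from [19].

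## 2 Output error identification

### 2.1 Model and cost function

The data are generated, for $k=1,\dots,N$, by
$$
x[k]=h(\underline x[k-1],u[k];\theta^*),\qquad y[k]=x[k]+v[k],
$$
$$
h(\underline x,u;\theta)=\varphi(\underline x,u)+\Phi(\underline x,u)\,\theta .
$$
Here $x[k]\in\mathbb R^n$, $\theta^*\in\mathbb R^p$ and $\underline x[k-1]=(x[k-1],\dots,x[k-\nu])$. The system starts at rest. The $v[k]$ are i.i.d. $\mathcal N(0,\sigma^2I)$ and independent of the input. The functions $\varphi$ and $\Phi$ are known, and
$$
\|\Phi\|\le1,\qquad \|\theta^*\|\le B,\qquad \|x[k]\|\le B .
$$
Norms are Euclidean or induced by the Euclidean norm.

Let $x_\theta$ be the free-run simulation with parameter $\theta$. The prediction error method minimizes
$$
V(\theta)=\frac1N\sum_{k=1}^N\|y[k]-x_\theta[k]\|^2
$$
over a set $\Theta$. More generally, a predictor computes $\hat y[k]$ from the input and the earlier outputs. Its mean square error per output is $\sigma^2+\mathcal E$, where
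$$
\mathcal E=\frac1{nN}\sum_{k=1}^N\mathbb E\|\hat y[k]-x[k]\|^2
$$
is the *excess error*.

### 2.2 Gain of the recurrent part

The system has *gain at most $L$* if, for the applied input and all sequences $w,w'$ that vanish for $k\le0$,
$$
\sum_{k=1}^N\|h(\underline w[k-1],u[k];\theta^*)-h(\underline w'[k-1],u[k];\theta^*)\|^2\le L^2\sum_{k=1}^N\|w[k]-w'[k]\|^2. \tag{1}
$$
For $\nu=1$, this holds when $h$ is $L$-Lipschitz in the state, and in particular with the constant $L_h$ of [3]. For a scalar linear model with denominator $A$, it holds with $L=\|1-A\|_\infty$. In that case $L<1$ is equivalent to the classical positive real condition $\operatorname{Re}(1/A)>1/2$ [12].

### 2.3 Bounded methods

We consider sequences of problems with $p\to\infty$. A method is *bounded* if it is of one of two types.

* **(M1)** It uses $N\le2^{p/C_0}$ samples. It accesses the model through at most $2^{p/C_0}$ evaluations of $\varphi$, $\Phi$ and their derivatives, at points of its choice. Other computation is unlimited. Here $C_0$ is a large absolute constant.
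* **(M2)** It receives a polynomial-time program for $\varphi$ and $\Phi$. Both $N$ and its running time are polynomial in $p$. Real numbers are handled to polynomially many bits.

Statements about (M1) are unconditional. Statements about (M2) use the following *learning with rounding* assumption.

**Assumption.** There are powers of two $Q=Q(\kappa)$, with $\log Q$ polynomially bounded, for which the following holds. Let $s$ be uniform in $\{0,1\}^\kappa$, and let $U$ be a uniform matrix over $\mathbb Z_Q$ with $\kappa$ columns and any polynomial number of rows. Given $U$, no polynomial-time test distinguishes the most significant bits of the entries of $Us \bmod Q$ from uniform bits with non-negligible advantage.

This follows from the hardness of learning with errors with a superpolynomial modulus-to-noise ratio [20,21].

Each lower bound has one version for each type of method. In these bounds the model, the parameter and the input are drawn at random, and probabilities and expectations include the draw. We take $\sigma=1$ there, which is only a choice of units.

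## 3 The computational threshold

Define
$$
R=B^2+\big(\sigma^2+(1+2L\sqrt\nu)^2B^2\big)\,p\log(1+N),\qquad q=\frac{R}{\sigma^2nN}.
$$

**Theorem 1.**

1. *For every system with gain at most $L$, Algorithm 1 of Section 4 achieves*
$$
\frac{\mathcal E}{\sigma^2}\le
\begin{cases}
q/(1-L^2)&\text{if }L<1,\\
q+\sqrt q&\text{if }L\le1,\\
L^2-1+q+\sqrt q&\text{if }L>1.
\end{cases}
$$
2. *Let $L>1$ and $\varepsilon\in(0,1)$. There are a constant $C=C(L,\varepsilon)$ and problems with gain at most $L$, $\nu=1$, $p\le n\le Cp$ and $B^2\le Cp$, on which every bounded method has*
$$
\mathcal E\ge L^2-1-\varepsilon
$$
*for $N\ge C$ and all large $p$.*
3. *Let $1/2\le L\le1$ and $N\ge p^2$. There are problems with gain at most $L$, $\nu=B=1$ and $n=p$, on which every bounded method has*
$$
N\mathcal E\ge C^{-1}\min\{(1-L)^{-1},\sqrt N\}
$$
*for all large $p$, with $C$ absolute. With unlimited resources, $N\mathcal E\le16$ on these problems.*

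*Proof.* See Section 4.2 and Appendices A.3 and A.4.

In part 2, $q\to0$ as soon as $N\ge p^2$. Parts 1 and 2 therefore identify $\sigma^2\max\{1,L^2\}$ as the best guarantee. In part 3, $q=\mathcal O(\log N/N)$, so the upper and lower bounds agree up to a factor $\mathcal O(\log N)$.

Parameter estimation has the same threshold. For the positive result, fix the input and assume the excitation condition
$$
\frac1N\sum_{k=1}^N\Phi(\underline x[k-1],u[k])^T\,\Phi(\underline x[k-1],u[k])\succeq\mu I,\qquad\mu>0. \tag{2}
$$

**Theorem 2.** *Assume (2), and let $\theta_N$ be the estimate returned by Algorithm 1.*

1. *If $L\le1$ and $\Phi$ is $\Lambda$-Lipschitz in $\underline x$, then*
$$
\|\theta_N-\theta^*\|^2\le\frac{8R}{\varepsilon\mu N}
$$
*with probability at least $1-\varepsilon-4\nu\Lambda^2\sigma\mu^{-1}\sqrt{nR/N}$.*
2. *Let $\Theta\subset\{\|\theta\|\le B\}$ be compact and convex, and let it contain the ball of radius $\rho$ about $\theta^*$. Suppose that (1) holds with the same $L<1$ for every $\theta\in\Theta$. Suppose also that $h$ is $C^3$ in $(\underline x,\theta)$, with derivatives of orders one to three bounded by $\Lambda$ for $\theta\in\Theta$. Write* poly *for a fixed polynomial in $p,n,\nu,B,\Lambda,\sigma,1/\mu,1/\rho,1/(1-L),1/\varepsilon$. If $N\ge\mathrm{poly}$, then with probability at least $1-\varepsilon$ the cost $V$ has a unique global minimizer on $\Theta$, and gradient descent from $\theta_N$ converges to it with contraction factor $1-1/\mathrm{poly}$.*

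*Proof.* See Appendix A.5.

The next theorem shows that these conclusions fail for every $L>1$, even when all the other hypotheses hold and the models are stable.

**Theorem 3.** *The problems in Theorem 1(2) can be chosen with $\|\theta^*\|^2=p$, $\Theta=\{\|\theta\|\le2\sqrt p\}$, an i.i.d. input and the following properties, where $C=C(L,\varepsilon)$ and $N\ge C$.*

1. *For every $\theta\in\Theta$, the model is $L$-Lipschitz in the state and forgets any initial state after $C$ steps. The derivatives of $h$ of orders one to three are bounded by $C$, and $\Phi^T\Phi\succeq I/C$ everywhere.*
2. *With probability $1-o(1)$, the signal power $\frac1{nN}\sum_k\|x[k]\|^2$ is at least $1/\varepsilon$, the cost satisfies $\|\nabla^2V\|\le C$ on $\Theta$, and every global minimizer of $V$ on $\Theta$ lies within distance $\sqrt{Cp/N}$ of $\theta^*$.*
3. *The estimate $\hat\theta\in\Theta$ of any bounded method satisfies, with probability $1-o(1)$,*
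$$
\|\hat\theta-\theta^*\|^2\ge p/C,\qquad\sum_{k=1}^N\|x_{\hat\theta}[k]-x[k]\|^2\ge(1-\varepsilon)\sum_{k=1}^N\|x[k]\|^2 .
$$

*Proof.* See Appendix A.6.

The global minimizer thus reaches any fixed relative accuracy from a number of samples that does not grow with $p$. A method of type (M1), even with exponentially many samples, returns a model that simulates the system hardly better than the zero signal does.

**Corollary 4.** *The lower bounds of Theorem 1(2) and Theorem 3(3) also hold for single-output systems with gain at most $L$ and $\nu=\mathcal O(p)$ lags, observed for $N\ge Cp$ samples.*

*Proof.* See Appendix A.7.

## 4 Recursive multiple shooting

### 4.1 Method formulation

Let $P$ be the positive solution of the Riccati equation below, and let $\gamma$ be the associated filter gain:
$$
P=\frac{L^2P}{1+P}+q,\qquad\gamma=\frac P{1+P}. \tag{3}
$$
Let $\Pi$ denote projection onto the ball of radius $B$.

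**Algorithm 1.** Set $A_0=I$, $r_0=0$ and $\hat x[k]=0$ for $k\le0$. For $k=1,\dots,N$:

1. Evaluate $\varphi$ and $\Phi$ at $(\underline{\hat x}[k-1],u[k])$, obtaining $\varphi_k$ and $\Phi_k$.
2. Set $A_k=A_{k-1}+\Phi_k^T\Phi_k$ and predict $\hat y[k]=\varphi_k+\Phi_kA_k^{-1}r_{k-1}$.
3. Read $y[k]$ and set $r_k=r_{k-1}+\Phi_k^T(y[k]-\varphi_k)$.
4. Set $\hat x[k]=\Pi\big((1-\gamma)\hat y[k]+\gamma y[k]\big)$.

Return $\theta_N=A_N^{-1}r_N$.

The algorithm uses $N$ model evaluations and $\mathcal O(N(np^2+p^3))$ arithmetic operations. Step 4 minimizes $\|y[k]-x\|^2+P^{-1}\|x-\hat y[k]\|^2$ over the ball. The method can therefore be viewed as one forward sweep of multiple shooting with intervals of length one, in which the continuity constraints are replaced by a penalty. As $N\to\infty$, the penalty weight tends to infinity if $L\le1$, and to $1/(L^2-1)$ if $L>1$.

### 4.2 Properties of the estimates

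**Proposition 5.** *Algorithm 1 satisfies $\mathcal E\le\sigma^2P$. If $L\le1$, it also satisfies*
$$
\mathbb E\|\theta_N-\theta^*\|_{A_N}^2\le2R,\qquad\sum_k\mathbb E\|\hat x[k]-x[k]\|^2\le\sigma\sqrt{nNR}.
$$

*Proof.* Put
$$
e_k=x[k]-\hat y[k],\quad d_k=x[k]-\varphi_k-\Phi_k\theta^*,\quad t_k=y[k]-\varphi_k,\quad \Gamma_k=\Phi_kA_k^{-1}\Phi_k^T .
$$
Lemma 8 in Appendix A.1 gives
$$
\sum_k\|e_k+v[k]\|^2+\|\theta_N-\theta^*\|^2_{A_N}\le\sum_k\|d_k+v[k]\|^2+B^2+\sum_kt_k^T\Gamma_kt_k .
$$
The quantities $e_k$, $d_k$, $\Gamma_k$ and $t_k-v[k]$ are independent of $v[k]$. Applying (1) to sequences that differ in only $\nu$ samples gives $\|d_k\|\le2L\sqrt\nu B$. Hence $\|t_k-v[k]\|\le(1+2L\sqrt\nu)B$. Taking expectations and using the trace bound of Lemma 8,
$$
nN\mathcal E+\mathbb E\|\theta_N-\theta^*\|^2_{A_N}\le\sum_k\mathbb E\|d_k\|^2+R\le L^2\sum_k\mathbb E\|\hat x[k]-x[k]\|^2+R .
$$
Projection does not increase the distance to $x[k]$, so
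$$
\sum_k\mathbb E\|\hat x[k]-x[k]\|^2\le nN\big((1-\gamma)^2\mathcal E+\gamma^2\sigma^2\big). \tag{4}
$$
Combining the last two displays,
$$
\big(1-L^2(1-\gamma)^2\big)\frac{\mathcal E}{\sigma^2}+\frac{\mathbb E\|\theta_N-\theta^*\|^2_{A_N}}{\sigma^2nN}\le L^2\gamma^2+q. \tag{5}
$$
Since $(1-\gamma)^2P+\gamma^2=\gamma$, equation (3) shows that the first coefficient equals $(L^2\gamma^2+q)/P>0$. Thus $\mathcal E\le\sigma^2P$, and the right side of (4) is at most $\sigma^2nN\gamma$. If $L\le1$, then $q\ge P^2/(1+P)\ge\gamma^2$. The other two claims follow from (4) and (5). ∎

Equation (3) reads $P^2-(L^2-1+q)P-q=0$, so $P\le\max\{L^2-1,0\}+q+\sqrt q$. It also gives $P\le L^2P+q$. This proves Theorem 1(1).

## 5 A stable system that is hard to identify

The state of the hard system carries a copy of the parameter, scrambled by a mask that changes with the input. The exact state can be decoded to a key, and the key determines the next mask. The noisy state cannot be decoded. Decoding requires a large but fixed Lipschitz constant, which we spread over several steps of gain $L$.

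### 5.1 Codewords, keys and masks

There is an absolute $\delta\in(0,1/2)$ with the following property [22]. For every large $p$, one can construct in polynomial time a binary linear code of length $p$ and dimension $\ell\ge\delta p$, with a polynomial-time decoder that corrects any $\delta p$ errors. Padding with constant coordinates gives every length.

Write the code as a subgroup $\mathcal C\subset\{\pm1\}^p$ under the coordinatewise product $\odot$. If $\|w-c\|^2\le\delta p$ with $c\in\mathcal C$, decoding the signs of $w$ returns $c$. The closed balls of radius $\sqrt{\delta p}$ about the codewords are therefore disjoint.

Let $\kappa=\lfloor\delta p/4\rfloor$ and $a=\delta/4$. Let $H:\mathcal C\to\mathbb F_2^\kappa$ be a uniformly random surjective homomorphism, known to the method. We call $Hc$ the *key* of $c$.

Fix a grid of $M$ equally spaced points from $-1$ to $1$, where $M\ge2$ is a power of two. A function $F(s,u)$ assigns $\ell-\kappa+p\log_2M$ bits to each key and input. The first $\ell-\kappa$ bits define a *mask* $m_s(u)\in\ker H$, through a group isomorphism. The others define a vector $\zeta_s(u)$ of $p$ grid points.

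* For (M1), the inputs are uniform on $\{0,1\}^p$ and $F$ is a uniformly random table.
* For (M2), the inputs are uniform matrices over $\mathbb Z_Q$, and $F(s,u)$ consists of the most significant bits of $us\bmod Q$.

### 5.2 State equation

Fix a nondecreasing, piecewise polynomial $C^3$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi_j(t)=\chi(4t-j)$ and
$$
b_s(w)=\sum_{c:\,Hc=s}\chi\Big(2-\frac{2\|w-c\|^2}{\delta p}\Big).
$$
At most one $b_s(w)$ is nonzero. Also $b_s(0)=0$, and $b_s(m\odot w)=b_s(w)$ for $m\in\ker H$.

For $\xi=(\tau,\alpha,\beta)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$ and $t=\tau/\sqrt p$, define
$$
\omega_s(\xi)=\prod_{j=1}^2\big[(1-\chi_j(t))\,b_s(\alpha)+\chi_j(t)\,b_s(\beta)\big],\qquad\omega=\sum_s\omega_s .
$$
One factor equals $b_s(\alpha)$ if $t\le1/2$, and one equals $b_s(\beta)$ if $t\ge1/2$. So at most one $\omega_s(\xi)$ is nonzero. Let
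$$
G(\xi,u;\theta)=\Big(\sqrt p\,\omega,\ \ (1-\chi_3(\omega))\,\theta,\ \ \sum_s\chi_0(\omega_s)\,m_s(u)\odot\theta\Big),\qquad Z(\xi,u)=\sum_s\omega_s\,\zeta_s(u).
$$
The register $\alpha$ holds an unmasked copy of $\theta$ when no key is available. The register $\beta$ holds the masked copy, and $\tau$ records which copy is valid.

The $j$-th derivatives of $b_s$ and $\omega_s$ are $\mathcal O(p^{-j/2})$ for $j\le3$. At most one key is active at any point. For $\theta\in\Theta$, the $j$-th derivatives of $(G,Z)$ in $(\xi,\theta)$ are therefore $\mathcal O(p^{(1-j)/2})$. Let $K\ge2$ be an absolute Lipschitz constant for both $(G,Z)$ and $w\mapsto\sum_sb_s(w)\zeta_s(u)$.

Choose an integer $D$ with $L^D\ge K$, an integer $T\ge D$, and amplitudes $\eta_j=(a/D)L^{j-D}$. The state is $x=(\xi_1,\dots,\xi_D,z_1,\dots,z_T)$, of dimension $n=D(2p+1)+Tp$. It evolves by
$$
\begin{aligned}
\xi_1[k]&=\eta_1G(\xi_D[k-1]/\eta_D,u[k];\theta),&\qquad\xi_{j+1}[k]&=L\,\xi_j[k-1],\\
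z_1[k]&=\eta_1Z(\xi_D[k-1]/\eta_D,u[k]),& z_{j+1}[k]&=L\,z_j[k-1].
\end{aligned} \tag{6}
$$
This model is affine in $\theta$. It is $L$-Lipschitz in the state, since $K\eta_1/\eta_D\le L$. Evaluating it, with derivatives, requires decoding $\alpha$ and $\beta$ and consulting at most two rows $F(s,\cdot)$.

**Lemma 6.** *Given $\theta$, let $s$ maximize $b_s(\theta)$ and write $b=b_s(\theta)$. For every initial state and all $k>D$,*
$$
\frac{\xi_1[k]}{\eta_1}=\big(\sqrt p\,b^2,\ (1-\chi_3(b^2))\,\theta,\ \chi_0(b^2)\,m_s(u[k])\odot\theta\big),\qquad\frac{z_1[k]}{\eta_1}=b^2\zeta_s(u[k]). \tag{7}
$$
*From rest, $\xi_1[k]=\eta_1(0,\theta,0)$ and $z_1[k]=0$ for $1\le k\le D$.*

*Proof.* Let $\xi^+=(\sqrt p\,t,\alpha,\beta)$ be any value of $G(\cdot,\cdot\,;\theta)$. If $t\le3/4$, then $\alpha=\theta$. If $t\ge1/4$, then $\beta=m\odot\theta$ for some $m\in\ker H$. The definition of $\omega_{s'}$ uses $\alpha$ only when $t<3/4$, and $\beta$ only when $t>1/4$. Hence $\omega_{s'}(\xi^+)=b_{s'}(\theta)^2$ for every key $s'$.

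For $k>D$, the argument $\xi_D[k-1]/\eta_D=\xi_1[k-D]/\eta_1$ is such a value, which gives (7). From rest, this argument is zero for $k\le D$. ∎

### 5.3 Information in the data

Draw $c_0$ uniformly from $\mathcal C$ and take $\theta^*=c_0$. Write
$$
s=Hc_0,\qquad c_k=m_s(u[k])\odot c_0,\qquad\zeta_k=\zeta_s(u[k]).
$$
By Lemma 6, $\xi_1[k]=\eta_1(\sqrt p,0,c_k)$ and $z_1[k]=\eta_1\zeta_k$ for $k>D$.

The *record* consists of $H$, the inputs, the vectors $\zeta_1,\dots,\zeta_N$, and one observation $o_k\sim\mathcal N(ac_k,I)$ for each $k=0,\dots,N$.

The data can be generated from the record. Indeed, each $c_k$ appears in the trajectory at most $D^2$ times, with known multipliers of size at most $a/D$. The vector $\lambda$ of multipliers thus has $\|\lambda\|\le a$. For each coordinate $i$, adding $\mathcal N(0,I-\lambda\lambda^T/a^2)$ noise to $\lambda\,o_{k,i}/a$ gives the required law $\mathcal N(\lambda c_{k,i},I)$. The other outputs are known constants or multiples of the $\zeta_k$, plus noise.

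In the *ideal experiment*, $c_0,\dots,c_N$ are instead independent and uniform on $\ker H$. The entries of the $\zeta_k$ are i.i.d. uniform on the grid, independently of $H$, $F$, the inputs and the $o_k$. Data are generated from the record by the same procedure.

**Lemma 7.** *Consider a test that receives the record. In case (M1), let it read at most $4\cdot2^{p/C_0}$ rows of $F$. In case (M2), let it run in polynomial time. Its acceptance probabilities in the real and ideal experiments differ by $o(1)$.*

*Proof.* See Appendix A.2.

To a bounded method, the chain $z_1,\dots,z_T$ therefore looks like an amplifier driven by process noise. Its prediction error variance along the chain approaches $L^2-1$, the positive solution of (3) for $q=0$.

## 6 Comparison with the smoothness analysis

Table 1 places the results beside those of [3].

**Table 1.** The three regimes. The first two excess errors are for the normalization of Theorem 1(3), for large $N$ and up to logarithmic factors.

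| | $L<1$ | $L=1$ | $L>1$ |
|---|---|---|---|
| Bound of [3] on the Lipschitz constant of $V$, for $L_h=L$ | $\mathcal O(1)$ | $\mathcal O(N)$ | $\mathcal O(L^{2N})$ |
| Best guaranteed $\mathcal E/\sigma^2$ for bounded methods | $1/((1-L)N)$ | $1/\sqrt N$ | $L^2-1$ |
| Efficient parameter estimation under (2) | yes | yes | no |

The two analyses give the same boundary, but loss of smoothness is not needed for hardness. In Theorem 3, the Hessian of the cost is bounded independently of $N$ and $p$. Single shooting, multiple shooting with any interval length, and multi-step-ahead prediction error minimization [23] all access the model through evaluations. Each needs exponentially many of them on these problems, whatever solver or restart strategy it uses.

The results also clarify the positive real condition. For linear systems it restricts certain recursive algorithms, and other methods avoid it. Its nonlinear counterpart cannot be relaxed to $L\le1+\varepsilon$ by any efficient general-purpose method.

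The lower bounds are worst-case statements about model structures of growing dimension. They do not say that a given polynomial or neural network structure is hard. They also use inputs that do not repeat. Holding the input constant would freeze the mask in (6) and allow averaging, in line with the benefit of repeated experiments found in [9].

## 7 Conclusion

For linearly parametrized output error models, unit incremental gain separates tractable from intractable identification. Below it, under regularity and excitation conditions, the simulation error can be minimized globally in polynomial time. At the threshold, the parameters can still be estimated efficiently, but prediction converges more slowly. Above it, efficient prediction costs a factor $L^2$ in error variance in the worst case, and parameter estimation can be infeasible despite stability, excitation and a smooth cost. The threshold for restricted model families, and for designed inputs, remains to be determined.

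## Appendix A Proofs

Throughout, $C$ denotes constants independent of $p$ and $N$.

### A.1 Preliminary results

The first lemma is the vector form of the inequality in [14,15], with the terminal error retained.

**Lemma 8.** *Let $t_k=y[k]-\varphi_k$, $\hat t_k=\Phi_kA_k^{-1}r_{k-1}$ and $\Gamma_k=\Phi_kA_k^{-1}\Phi_k^T$. For every $\theta$,*
$$
\sum_k\|t_k-\hat t_k\|^2+\|\theta_N-\theta\|_{A_N}^2\le\|\theta\|^2+\sum_k\|t_k-\Phi_k\theta\|^2+\sum_kt_k^T\Gamma_kt_k .
$$
*Moreover, $\sum_k\operatorname{tr}\Gamma_k\le p\log(1+N)$.*

*Proof.* The minimum over $\theta$ of $\|\theta\|^2+\sum_{j\le k}\|t_j-\Phi_j\theta\|^2$ is $J_k=\sum_{j\le k}\|t_j\|^2-r_k^TA_k^{-1}r_k$. With $E=\Phi_k^T\Phi_k$,
$$
A_{k-1}^{-1}-A_k^{-1}=A_k^{-1}(E+EA_{k-1}^{-1}E)A_k^{-1}\succeq A_k^{-1}EA_k^{-1}.
$$
Expanding $r_k$ then gives $J_k-J_{k-1}\ge\|t_k-\hat t_k\|^2-t_k^T\Gamma_kt_k$. Sum over $k$, and note that the final objective at $\theta$ equals $J_N+\|\theta_N-\theta\|^2_{A_N}$. Finally,
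$$
\operatorname{tr}\Gamma_k=\operatorname{tr}(I-A_k^{-1}A_{k-1})\le\log\det A_k-\log\det A_{k-1},
$$
and $A_N\preceq(1+N)I$. ∎

**Lemma 9.** *Let $\zeta$ be uniform on the $M$-point grid. Let $f_M(g)$ be the minimum mean square error in estimating $g\zeta$ from $g\zeta+v$, where $v\sim\mathcal N(0,1)$. Then $\liminf_{g\to\infty}\liminf_{M\to\infty}f_M(g)\ge1$.*

*Proof.* Let $\psi$ be the standard normal density and $I_j(y)=\mathbb E[(g\zeta)^j\psi(y-g\zeta)]$. Then $f_M(g)=\int(I_2-I_1^2/I_0)\,dy$. The integrand is nonnegative. As $M\to\infty$, it converges pointwise to the integrand for $\zeta$ uniform on $[-1,1]$. By Fatou's lemma, it suffices to treat that case.

The posterior is then $\mathcal N(y,1)$ restricted to $[-g,g]$. Its variance tends to one uniformly on $\{|y|\le g-\sqrt g\}$, an event whose probability tends to one. ∎

### A.2 Proof of Lemma 7

*Step 1: erasures.* The total variation distance $a'$ between $\mathcal N(a,1)$ and $\mathcal N(-a,1)$ is at most $a$. The two laws are therefore mixtures with a common component of weight $1-a'$. Hence $o_k$ can be generated from a random set $S_k$ and the restriction of $c_k$ to $S_k$. Each coordinate belongs to $S_k$ with probability $a'$, independently of everything else. By Hoeffding's inequality,
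$$
\mathbb P(|S_k|>\delta p/2)\le e^{-\delta^2p/8}.
$$

*Step 2: good sets.* Let $\mathcal C_S$ be the subgroup of codewords equal to $1$ on $S$. Call $S$ *good* if $H$ maps $\mathcal C_S$ onto $\mathbb F_2^\kappa$. If $S$ is not good, some nontrivial character of $\mathcal C$ is trivial on $\mathcal C_S$ and factors through $H$.

At most $2^{|S|}$ characters are trivial on $\mathcal C_S$. Each nontrivial one factors through $H$ with probability $(2^\kappa-1)/(2^\ell-1)\le2^{\kappa-\ell}$. So all the $S_k$ are good, except with probability
$$
(N+1)\big(e^{-\delta^2p/8}+2^{-\delta p/4}\big)=o(1).
$$
Condition on $H$ and on good sets $S_0,\dots,S_N$. Linear algebra provides homomorphisms $\iota_k:\mathbb F_2^\kappa\to\mathcal C_{S_k}$ with $H\iota_k=\mathrm{id}$.

*Step 3: removing the key.* In the real experiment, put $c_k'=c_k\odot\iota_k(s)$. This element of $\ker H$ agrees with $c_k$ on $S_k$. The element $c_0'$ is uniform on $\ker H$ and independent of $s$. For $k\ge1$,
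$$
c_k'=c_0'\odot m_s(u[k])\odot\iota_0(s)\odot\iota_k(s).
$$
The map $s\mapsto\iota_0(s)\odot\iota_k(s)$ is a homomorphism into $\ker H$. Let $E_k$ be its binary matrix in the mask coordinates, padded with zero rows for the bits of $\zeta$. The record can then be generated, without further use of $s$, from $c_0'$ and the pairs
$$
(u[k],Y_k),\qquad Y_k=F(s,u[k])\oplus E_ks .
$$
If the $Y_k$ are replaced by independent uniform strings, the same procedure generates the ideal record.

*Step 4, case (M1).* The inputs are distinct except with probability at most $N^22^{-p}$. Assume that they are. Run the ideal experiment with a table $\tilde F$ and uniform strings $Y_k$, and draw an independent uniform key $s$. Let $F$ equal $\tilde F$, except that $F(s,u[k])=Y_k\oplus E_ks$.

This realizes the real experiment with the same record. The two runs of the test agree unless the ideal run reads row $s$. That run is independent of $s$, so this has probability at most $4\cdot2^{p/C_0-\kappa}=o(1)$.

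*Step 4, case (M2).* Here
$$
F\big(s,u+\tfrac Q2E\big)=F(s,u)\oplus Es
$$
for every binary matrix $E$. Take challenge pairs $(u_k',Y_k)$ from the Assumption and set $u[k]=u_k'+\frac Q2E_k$. These inputs are uniform and independent of the $E_k$. If $Y_k=F(s,u_k')$, then $Y_k=F(s,u[k])\oplus E_ks$, and Step 3 produces the real record. If the $Y_k$ are uniform, it produces the ideal record. A test with non-negligible advantage would thus contradict the Assumption. ∎

By accepting with probability proportional to a statistic, we obtain the following consequence. If a test can compute a statistic with values in $[0,A]$, its expectations in the two experiments differ by $o(A)$.

### A.3 Proof of Theorem 1(2)

Use the model (6). Lemma 6 gives $\|x[k]\|^2\le Cp$, and $\|\Phi\|\le\sqrt2\,\eta_1\le1$.

Consider first the ideal experiment. For $k\ge D+T$, we have $z_j[k]=\eta_j\zeta_{k-j+1}$. Before time $k$, a given entry of $\zeta_{k-j+1}$ has been observed with amplitudes $\eta_1,\dots,\eta_{j-1}$. Everything else available to the method is independent of this entry and of the noise in these observations. The observations are equivalent to a single one with amplitude $g_j$, where
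$$
g_j^2=\sum_{i<j}\eta_i^2\le\frac{\eta_j^2}{L^2-1}.
$$
For $j\ge2$, the mean square error in predicting an entry of $z_j[k]$ is therefore at least
$$
\frac{\eta_j^2}{g_j^2}\,f_M(g_j)\ge(L^2-1)f_M(g_j).
$$

Fix $\varepsilon'>0$. The constants $K$, $D$ and $\eta_j$ do not depend on $T$ or $M$. By Lemma 9, there is $j_0$ such that $\liminf_Mf_M(g_j)>1-\varepsilon'$ for all $j>j_0$. Make the following choices in order:

* $T$ so large that the blocks $z_j$ with $j>j_0$ contain a fraction at least $1-\varepsilon'$ of the coordinates;
* $M$ so large that $f_M(g_j)\ge1-\varepsilon'$ for $j_0<j\le T$;
* $N\ge(D+T)/\varepsilon'$.

The $z$ coordinates then contribute at least $(1-\varepsilon')^3(L^2-1)$ to $\mathcal E$, for every predictor in the ideal experiment.

Clip the predictions of these coordinates to $[-\eta_T,\eta_T]$, which cannot increase their error. Their total squared error, divided by $nN$, lies in $[0,4\eta_T^2]$. A test can compute it by generating the data and running the method. By Lemma 7, its expectation changes by $o(1)$ in the real experiment. Taking $\varepsilon'$ small proves the claim. ∎

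### A.4 Proof of Theorem 1(3)

Take $M=2$ and set
$$
T=1+\big\lfloor\min\{(1-L)^{-1},\sqrt N\}\big\rfloor,\qquad J=\lceil N/T\rceil,\qquad\eta=a/\sqrt J,\qquad\eta'=\eta/(2K).
$$
Append to the input a counter $j$ that cycles through $1,\dots,T$. Let $\theta^*=\eta c_0$ and
$$
h(x,(j,u);\theta)=
\begin{cases}
\theta& \text{if } j=1,\\
\eta'\sum_sb_s(x/\eta)\,\zeta_s(u)&\text{if } j=2,\\
Lx&\text{if } j\ge3.
\end{cases}
$$
The three Lipschitz constants are at most $0$, $1/2$ and $L$. Since $T\le2\sqrt N$ and $N\ge p^2$, the parameter and the states have norm at most $\eta\sqrt p\le1$.

The codeword $c_0$ is observed $J$ times with multiplier $\eta$, and $J\eta^2=a^2$. So the data can again be generated from the record.

At the samples with $j\ge2$, which are at least half of all samples, the state is $\eta'L^{j-2}\zeta_i$ for some $i$. Here $L^{j-2}\ge1/4$, because $L\ge1/2$ and $j-2\le(1-L)^{-1}$. Each sign in $\zeta_i$ is observed with total squared amplitude at most $T\eta'^2\le a^2$.

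In the ideal experiment, the erasure representation of Appendix A.2 shows that any estimate of such a sign has mean square error at least $1-a\ge1/2$. These samples therefore contribute at least $\eta'^2/64$ to $\mathcal E$. Clipping to $[-\eta',\eta']$ and applying Lemma 7 gives $\mathcal E\ge\eta'^2/100$ in the real experiment, for large $p$. The lower bound follows from $N\eta'^2\ge a^2T/(8K^2)$.

With unlimited resources, predict by the conditional mean given the model, the input and the past outputs. Let $X,X'$ be conditionally independent copies of $x[k]$. Since $\|X-X'\|\le2$, the squared Hellinger distance between $\mathcal N(X,I)$ and $\mathcal N(X',I)$ satisfies
$$
2\big(1-e^{-\|X-X'\|^2/8}\big)\ge\|X-X'\|^2/8 .
$$
Apply the triangle inequality through the predictive law of $y[k]$, and bound squared Hellinger distance by relative entropy. This shows that the expectation of the left side is at most $4I_k$, where $I_k$ is the conditional mutual information between $c_0$ and $y[k]$. The prediction error $\frac12\mathbb E\|X-X'\|^2$ is thus at most $16I_k$. Since $\sum_kI_k\le\log|\mathcal C|\le p$, we obtain $N\mathcal E\le16$. ∎

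### A.5 Proof of Theorem 2

*Part 1.* For a unit vector $w$, condition (2) and the triangle inequality give
$$
\|w\|_{A_N}\ge\sqrt{\mu N}-\Lambda\Big(\nu\sum_k\|\hat x[k]-x[k]\|^2\Big)^{1/2}.
$$
By Proposition 5 and Markov's inequality, $A_N\succeq(\mu N/4)I$ except with probability $4\nu\Lambda^2\sigma\mu^{-1}\sqrt{nR/N}$. Likewise, $\|\theta_N-\theta^*\|_{A_N}^2\le2R/\varepsilon$ except with probability $\varepsilon$.

*Part 2.* A directional derivative of the sequence $x_\theta$, of order at most three, solves $w=\mathcal Kw+f$. Here $\mathcal K$ is the linearized recursion, and $f$ is a polynomial in derivatives of $h$ and lower-order derivatives of $x_\theta$. By (1), the $\ell^2$ operator norm of $\mathcal K$ is at most $L$. Each sample of $\mathcal K^if$ depends on at most $i\nu+1$ samples of $f$. Hence
$$
\sup_k\|w[k]\|\le\sum_{i\ge0}L^i\sqrt{i\nu+1}\ \sup_k\|f[k]\| .
$$
By induction on the order, the first three derivatives of $x_\theta[k]$ are bounded by poly, uniformly in $k$.

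Write $V(\theta)-V(\theta^*)=V_0(\theta)-2U(\theta)$, where
$$
V_0=\frac1N\sum_k\|x_\theta[k]-x[k]\|^2,\qquad U=\frac1N\sum_k\langle v[k],x_\theta[k]-x[k]\rangle .
$$
Suppressing the input,
$$
\Phi(\underline x[k-1])(\theta-\theta^*)=\big(x_\theta[k]-x[k]\big)-\big(h(\underline x_\theta[k-1];\theta)-h(\underline x[k-1];\theta)\big).
$$
With (1) and (2), this gives $V_0(\theta)\ge\mu\|\theta-\theta^*\|^2/4$ on $\Theta$. Thus $\nabla^2V_0(\theta^*)\succeq\mu I/2$. The third derivative of $V_0$ is bounded by poly. So $\nabla^2V_0\succeq\mu I/4$ on a ball $\mathcal B\subset\Theta$ about $\theta^*$, of radius $\rho'\ge1/\mathrm{poly}$.

For fixed $\theta$ and a unit vector $w$, both $U(\theta)$ and $w^T\nabla^2U(\theta)w$ are centered Gaussian variables with variance at most $\mathrm{poly}/N$. They are Lipschitz in $(\theta,w)$ with constant $\mathrm{poly}\cdot N^{-1}\sum_k\|v[k]\|$. By Markov's inequality, this constant is at most poly except with probability $\varepsilon/4$. A union bound over nets of mesh $1/N$ then gives
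$$
\sup_\Theta\big(|U|+\|\nabla^2U\|\big)\le\mathrm{poly}\sqrt{\log N/N}
$$
except with probability $\varepsilon/2$.

For $N\ge\mathrm{poly}$, the following therefore hold together with probability at least $1-\varepsilon$:

* $\mu I/8\preceq\nabla^2V\preceq\beta I$ on $\mathcal B$, with $\beta=\mathrm{poly}$;
* $V(\theta)>V(\theta^*)$ whenever $\theta\in\Theta$ and $\|\theta-\theta^*\|\ge\rho'/4$;
* $\|\theta_N-\theta^*\|\le\rho'/4$, by part 1.

The global minimizer is then unique and lies within $\rho'/4$ of $\theta^*$. The ball of radius $\rho'/2$ about it contains $\theta_N$ and lies in $\mathcal B$. On this ball, a gradient step of size $1/\beta$ multiplies the distance to the minimizer by at most $1-\mu/(8\beta)$. ∎

### A.6 Proof of Theorem 3

*Part 1.* The Lipschitz and derivative bounds were shown in Section 5.2. By Lemma 6, the state is independent of its initial value for $k\ge D+T$. Finally,
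$$
\Phi^T\Phi=\eta_1^2\big[(1-\chi_3(\omega))^2+\chi_0(\omega)^2\big]I\succeq\eta_1^2I .
$$

*A correlation bound.* Let $N\ge2(D+T)$. Put $W=\sum_{j\le T}\eta_j^2$ and $W_k=\sum_{j\le\min(T,N-k+1)}\eta_j^2$. Let $s'$ and $b$ be the key and the value associated with $\theta$ in Lemma 6. The energy of the $z$ coordinates and their simulation error are
$$
S=\sum_{k>D}W_k\|\zeta_k\|^2,\qquad\Delta(\theta)=\sum_{k>D}W_k\|\zeta_k-b^2\zeta_{s'}(u[k])\|^2 .
$$

Suppose that the entries of the $\zeta_k$ are i.i.d. uniform on the grid. They have variance at least $1/3$, and at least $N/2$ of the weights equal $W$. So $S\ge WpN/8$ with probability $1-o(1)$.

Call a key $s'$ *independent* if the sequence $\zeta_{s'}(u[k])$ is independent of the sequence $\zeta_k$. For such a key, Hoeffding's inequality gives
$$
\mathbb P\Big(\sum_{k>D}W_k\langle\zeta_k,\zeta_{s'}(u[k])\rangle>\frac{\varepsilon WpN}{32}\Big)\le e^{-\varepsilon^2pN/2048}.
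$$
Take a union bound over at most $2^p$ keys. For $N\ge C$, with probability $1-o(1)$,
$$
S\ge WpN/8\qquad\text{and}\qquad\Delta(\theta)\ge(1-\varepsilon/2)S \tag{8}
$$
for every $\theta$ whose key is independent.

The weight $W$ grows exponentially with $T$. In contrast, $n\le(3D+T)p$, and the $\xi$ coordinates of the true trajectory have energy at most $2pN$. We may enlarge $T$ in Appendix A.3, before choosing $M$, so that $S\ge WpN/8$ implies
$$
S\ge nN/\varepsilon,\qquad\sum_k\|x[k]\|^2\le(1+\varepsilon/2)S. \tag{9}
$$

*Part 3.* In the ideal experiment every key is independent, so (8) holds at $\hat\theta$ with probability $1-o(1)$. A test can check this from the record with one further row of $F$. By Lemma 7, it also holds with probability $1-o(1)$ in the real experiment. Together with (9), this gives the bound on the simulation error.

If $\|\hat\theta-\theta^*\|^2\le\delta p/2$, then $b=1$, $s'=s$ and $\Delta(\hat\theta)=0$. This is incompatible with (8), which gives the bound on the parameter error.

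*Part 2.* In the real experiment, condition on $s$. We claim that, outside an event of probability $o(1)$, the $\zeta_k$ are uniform and every $s'\ne s$ is independent.

For (M1), this holds given distinct inputs. For (M2), assume $s\ne0$. The key $s'=0$ produces constants. Two distinct nonzero binary vectors $s,s'$ have a $2\times2$ minor equal to $\pm1$, so their products with a uniform row of $u$ are independent and uniform in $\mathbb Z_Q$. This proves the claim. Thus (8) holds for all $\theta$ with key $s'\ne s$, and (9) gives the signal power.

By Lemma 6, the first two derivatives of $x_\theta[k]$ are bounded on $\Theta$ by $C$ and $C/\sqrt p$, respectively. Also $\|x_\theta[k]\|\le C\sqrt p$. Hence $\|\nabla^2V\|\le C$ on the event $\sum_k\|v[k]\|^2\le2nN$, which has probability $1-o(1)$.

Let $X_\theta$ and $v$ be the stacked trajectory and noise. Each $\theta\in\Theta$ falls into one of three cases.

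* If $b^2<1/4$, the first register in (7) differs from the true one by at least $3\sqrt p/4$.
* If $b^2\ge1/4$ and $s'=s$, the third register differs from the true one by exactly $\|\theta-\theta^*\|$.
* Otherwise $s'\ne s$, and (8) applies.

Since $\|\theta-\theta^*\|^2\le9p$, in all cases
$$
\|X_\theta-X_{\theta^*}\|^2\ge N\|\theta-\theta^*\|^2/C. \tag{10}
$$

A global minimizer $\bar\theta$ satisfies
$$
\|X_{\bar\theta}-X_{\theta^*}\|^2\le2\langle v,X_{\bar\theta}-X_{\theta^*}\rangle. \tag{11}
$$
The map $\theta\mapsto X_\theta$ is $C\sqrt N$-Lipschitz. By the Sudakov–Fernique inequality [24], the expectation of $\sup_\Theta\langle v,X_\theta-X_{\theta^*}\rangle$ is at most $C\sqrt N\,\mathbb E\sup_\Theta\langle g,\theta\rangle\le Cp\sqrt N$, where $g\sim\mathcal N(0,I_p)$. The supremum is $C\sqrt{pN}$-Lipschitz in $v$. By Gaussian concentration [24], it is at most $Cp\sqrt N$ with probability $1-o(1)$.

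Now (10) and (11) give $\|\bar\theta-\theta^*\|^2\le Cp/\sqrt N$, which is at most $\delta p/2$ once $N$ exceeds a constant. On the ball $\|\theta-\theta^*\|^2\le\delta p/2$ we have $b=1$, so $X_\theta$ is affine in $\theta$. Hence $X_{\bar\theta}-X_{\theta^*}$ lies in a subspace of dimension at most $p$ that does not depend on $v$.

The projection of $v$ onto this subspace has norm at most $2\sqrt p$ with probability $1-o(1)$. Then (11) gives $\|X_{\bar\theta}-X_{\theta^*}\|\le4\sqrt p$, and (10) completes the proof. ∎

### A.7 Proof of Corollary 4

Read out the state of (6) one coordinate at a time. At time $(k-1)n+i$, let the output be $y_i[k]$ and the input be $(i,u[k])$. This is a single-output model with at most $2n-1$ lags, affine in $\theta$. Summing the Lipschitz inequality for (6) over $k$ gives (1) with the same $L$.

Over complete blocks of $n$ samples, the data and the simulation error are unchanged, so the proof of Theorem 3(3) applies. A predictor of $x_i[k]$ now also sees some other coordinates of $y[k]$. Each entry of each $\zeta_l$ occurs in at most one coordinate of $x[k]$, so the independence used in Appendix A.3 still holds. An incomplete last block contains fewer than $n$ samples and has energy $\mathcal O(p)$. It is absorbed by starting from a smaller $\varepsilon$ and enlarging $C$. ∎
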